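# Exploration with a Deadline in MDPs with Dominated Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-MDP bound limits how many mistakes an agent makes, but not when it makes them. We study the *exploration time*, after which the agent is $\epsilon$-optimal with probability $1-\delta$ at each individual step of a single trajectory. We allow general state spaces and make no reset or connectivity assumption. We assume that all transition distributions lie below a common measure of mass $d$, as they do whenever the transition kernel has rank $d$. We show that random forgetting gives a guarantee at every fixed time to any learner whose cumulative cost is bounded on arbitrary state sequences. With known rewards and exact planning, this yields anytime error bounds for realizable model classes of finite eluder dimension and bracketing entropy. For linear mixtures with $n$ parameters and effective horizon $H$, the exploration time is $\tilde O\big(n^2(d+H\sqrt d)H^2/(\epsilon^2\delta)\big)$. This is minimax optimal up to logarithms when $n\ge3$, $d\ge20$, $H\ge2$, and $\epsilon/H$ and $\delta$ are below absolute constants. For linearly parameterized Gaussian dynamics, which have polynomial mistake bounds, the exploration time can be exponential in the state dimension for every algorithm.

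## 1 Introduction

An agent in an unknown Markov decision process (MDP) must act poorly for some time in order to learn. The theory of probably approximately correct learning in MDPs (PAC-MDP) measures this time by counting the steps at which the agent is not near-optimal. Polynomial bounds on the count are known for finite state spaces (Kakade 2003; Lattimore and Hutter 2012) and for continuous ones (Strehl and Littman 2008; Li et al. 2011). They require neither resets nor connectivity, but the counted steps may occur arbitrarily late.

Kawaguchi (2016) argued that applications need good behavior by a given time. He formulated PAC-MDP in terms of an exploration time, proposed anytime error bounds, and asked for extensions to flexible models. His anytime bounds are obtained by treating a bound on the number of mistakes as a bound on when they occur. The two quantities differ, because an environment can act as a clock and present an unfamiliar situation at a chosen moment. The guarantees for individual steps that we know of avoid this problem through episodic resets (Liu et al. 2024) or through assumptions such as positive stationary probabilities (Peng 2026).

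In this paper, we bound the cost of a deadline for general state spaces and general learners. The cost depends on one property of the environment, its *envelope mass* $d$. We make three contributions.

1. We give a wrapper that deletes recent data at random, at all time scales. If a learner has cumulative cost at most $N$ on arbitrary state sequences, then the wrapped learner has expected cost $\tilde O(N(d+w\sqrt d)/t)$ in every window of $w$ steps within $[t,2t]$ (Theorem 1). The wrapper has no parameters.
2. We derive an anytime error bound for realizable model classes with finite eluder dimension and bracketing entropy (Theorem 2). A lower bound matches it up to logarithms on linear mixture classes, even for agents that know the deadline (Theorem 3).
3. We show that, in the continuous domain considered by Kawaguchi (2016), no algorithm has an exploration time polynomial in the state dimension (Theorem 4).

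## 2 Preliminaries

We consider an MDP $(S,A,R,P,\gamma)$ with a standard Borel state space $S$, a finite action set $A$, a known reward $R(s,a)\in[0,1]$, and an unknown transition kernel $P$. Let $H=1/(1-\gamma)$, and let $V^*$ be the optimal value function. The agent follows one trajectory $s_1,a_1,s_2,\ldots$ from an arbitrary initial state.

Let $V^{\mathcal A_t}(s_t)$ be the expected discounted return of the algorithm from step $t$ onward, given its history and its past random choices.

**Definition 1.** (Anytime error and exploration time) The *anytime error* is $\epsilon_t=V^*(s_t)-V^{\mathcal A_t}(s_t)$. The *exploration time* $\tau(\epsilon,\delta)$ of an algorithm on a class of MDPs is the least $\tau$ such that
$$\Pr(\epsilon_t>\epsilon)\le\delta\quad\text{for each }t\ge\tau,$$
for every MDP in the class and every initial state.

We cannot require one event of probability $1-\delta$ to cover all $t\ge\tau$. An MDP may wait for a geometric time, with mean much larger than $\tau$, before it presents its first decision.

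Throughout, $c$ and $C$ denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms of the problem parameters, including $d$. We assume that suprema over model classes are measurable.

## 3 Mistakes and Deadlines

### Envelope of the Transitions

An environment that can count to $t$ can place its first decision at time $t$. Hence some restriction is necessary, even when there are only two candidate models.

**Definition 2.** (Envelope mass) An MDP has *envelope mass at most $d$* if there is a measure $\nu$ on $S$ with $\nu(S)\le d$ such that $P(\cdot|s,a)\le\nu$ for all $(s,a)$.

This quantity is also known as pushforward coverability (Xie and Jiang 2021; Amortila, Foster, and Krishnamurthy 2024). It permits traps, periodicity, and arbitrarily slow mixing. Our algorithms do not need to know $\nu$ or $d$. The following examples are standard. All proofs are in the appendix.

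**Proposition 1.** (Examples) The envelope mass is at most

1. $|S|$, if $S$ is finite;
2. $d$, if the measures $P(\cdot|s,a)$ span a vector space of dimension $d$, as in linear and low-rank MDPs;
3. $(1+B/\sigma)^{n_S}$, if each $P(\cdot|s,a)$ is Gaussian with covariance $\sigma^2I$ and mean in $[-B,B]^{n_S}$.

### Random Restarts

A *restart* erases the memory of the agent and does not affect the environment.

**Proposition 2.** (PAC-MDP implies a deadline) Suppose that the envelope mass is at most $d$. Suppose also that, from every initial state and with probability at least $1-\delta/2$, an algorithm has $\epsilon_t>\epsilon/2$ on at most $N$ steps. Restart it before each step $t$, independently, with probability $1/t$. Then $\Pr(\epsilon_t>\epsilon)\le\delta$ for every $t\ge\max(4dN/\delta,\,2H^2/\epsilon)$.

This proposition loses a factor of $d$. However, the error $\epsilon_t$ depends on a window of about $H$ steps, and we show next that the loss over long windows can be reduced to $\sqrt d$.

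## 4 Arbitrary Learners

A *record* is a transition $(s,a,s')$. A *learner* is any measurable rule that selects an action from the current state and an ordered list of records. A randomized learner is included by appending a fresh random seed to each state, which leaves the envelope mass unchanged.

### Algorithm

Define a distribution $q$ on $\{0,1,2,\ldots\}$ by
$$q(v)=\frac1{4v^2(1+\ln v)^2}\quad(v\ge1),\qquad q(0)=1-\sum_{v\ge1}q(v).$$
Comparison with an integral shows that its mean is at most $1/2$. In Algorithm 1, the wrapper knows when each record was made, but the learner sees only the list.

> **Algorithm 1: Random Forgetting**
>
> **for** time step $t=1,2,3,\ldots$ **do**
> - Restart: with probability $1/t$, empty the list.
> - Action: let the learner choose $a_t$ from $s_t$ and the list.
> - Observation: append $(s_t,a_t,s_{t+1})$ to the list.
> - Forget: draw $\xi_t\sim q$ independently, and delete any records made at steps $t-\xi_t+1,\ldots,t$.

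### Analysis

A *cost* is a nonnegative function of the current list and the new record. It may depend on the true MDP. Examples include a squared confidence width and the indicator of visiting an unknown state-action pair.

**Definition 3.** (Budget) Consider at most $T$ rounds, starting from the empty list. In each round, an adaptive adversary chooses a state, the learner chooses an action, the next state is drawn from $P$, and the record is appended. A cost has *budget* $N(T)$ if its expected total is at most $N(T)$ against every adversary.

**Theorem 1.** (Anytime cost) Suppose that the envelope mass is at most $d$. Run Algorithm 1 with any learner, and let $c_u$ be the value at step $u$ of a cost with budget $N(\cdot)$. Then, for every $t\ge1$ and every interval $I\subseteq[t,2t]$ of $w$ steps,
$$\sum_{u\in I}\mathbb E\,c_u\le C\,\frac{N(2t)\,(d+w\sqrt d)}{t}\,\ln^4(2t).$$

The main step is to show that the current state reveals little about the current time, whatever the learner does. A *life* is a run of Algorithm 1 that begins with the empty list and has no further restarts. We write its states as $X_0,X_1,\ldots$.

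**Lemma 1.** (Clock bound) Consider any learner and any $X_0$, and let $p_u$ be the density of $X_u$ with respect to $\nu$. For $1\le w\le T$,
$$\int\max_I\sum_{u\in I}p_u(y)\,\nu(dy)\le C\big(d+w\sqrt d\,\ln^{5/2}(2T)\big),$$
where the maximum is over intervals $I\subseteq[1,T]$ of at most $w$ steps.

The bound $p_u\le1$ alone would give $wd$.

**Remark 1.** (Relation to surprise probabilities) The closest earlier work is by Norris, Peres, and Zhai (2017). They showed that a $d$-state Markov chain first hits a given state at time $t$ with probability at most $d/t$. For reversible chains they obtained $O(\sqrt d/t)$, using a decomposition of paths into loops. Our analysis of restarts uses the summation argument of their Lemma 2.1, and our lower bound uses their extremal chains. Lemma 1 concerns a controlled process that need not be finite or reversible, and whose controller has unbounded memory.

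**Further Discussion.** Memory is the main difficulty. A learner that waits for a prescribed number of samples at each of $d$ states can keep time much more accurately than the environment alone. Random forgetting counters this. If a deleted stretch ends with a similar next-state distribution to the one with which it began, then the learner cannot determine its length. To display the time, the process must remain in similar states for a while, and such behavior produces many of these ambiguous deletions. The proof of Lemma 1 quantifies this trade-off.

## 5 General Model Classes

We now assume that $P$ belongs to a known class $\mathcal M$ of transition densities with respect to a reference measure. For $x=(s,a)$, the squared Hellinger distance is
$$D_x^2(M,M')=\tfrac12\int\big(\sqrt{M(y|x)}-\sqrt{M'(y|x)}\big)^2dy .$$
We use two standard complexity measures. Both are assumed finite for each $T$, and are replaced by $1$ if they are smaller than $1$.

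- The *bracketing entropy* $\mathrm{ent}(T)$ is the logarithm of the smallest size of a family of functions $U(y|x)$ such that $\int U(y|x)dy\le1+1/T$ for all $x$, and every $M\in\mathcal M$ lies below some $U$. For a finite class, we may use $\mathcal M$ itself.
- The *eluder dimension* $\dim(T)$ is the largest length of a sequence $x_1,x_2,\ldots$ for which there exist $M_0,M_1,\ldots\in\mathcal M$ and $\eta\ge1/T$ such that, for all $i\ge1$,
$$\sum_{j<i}D^2_{x_j}(M_i,M_0)\le\eta<D^2_{x_i}(M_i,M_0).$$

### Algorithm

Write the list as $(x_1,y_1),(x_2,y_2),\ldots$. Let $\mathcal C_0=\mathcal M$. For $m\ge1$, let $\beta_m=1+\mathrm{ent}(2m)+\ln(2m)$ and
$$\mathcal C_m=\Big\{M\in\mathcal M:\ \sum_{i\le m}\ln M(y_i|x_i)\ge\sup_{M'\in\mathcal M}\sum_{i\le m}\ln M'(y_i|x_i)-\beta_m\Big\}.$$
The width of this set is $\omega_m(x)=\sup_{M,M'\in\mathcal C_m}D_x(M,M')$.

Position $0$ is a *checkpoint*. After a checkpoint $m$, the next checkpoint is the first $m'>m$ such that either $m'$ is a power of two or $\sum_{m<i\le m'}\omega_m^2(x_i)\ge1$. The checkpoints are thus determined by the list.

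> **Algorithm 2: Optimism with Random Forgetting**
>
> Run Algorithm 1 with the following learner.
> - Estimate: find the last checkpoint $m$ of the list.
> - Plan: solve $\tilde V(s)=\max_a\big[R(s,a)+\gamma\sup_{M\in\mathcal C_m}\int M(y|s,a)\tilde V(y)dy\big]$.
> - Action: take the first maximizing action at the current state.

We assume that these computations are exact, and make no claim about running time. The learner combines known ideas: optimistic maximum likelihood (Liu et al. 2022), the eluder dimension (Russo and Van Roy 2013), its use with the Hellinger distance (Wang et al. 2025), and infrequent updates (Kong et al. 2021).

### Analysis

**Theorem 2.** (Anytime error bound) Suppose that $P\in\mathcal M$ has envelope mass at most $d$. For every $t\ge1$, Algorithm 2 satisfies
$$\mathbb E\,\epsilon_t^2\le C\,\frac{\dim(4t)\,\mathrm{ent}(4t)\,(d+H\sqrt d)\,H^2}{t}\,\ln^6(2t).$$

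Dividing by $\epsilon^2$ gives a bound on $\Pr(\epsilon_t>\epsilon)$. The algorithm does not take $\epsilon$, $\delta$, or $t$ as input.

A *linear mixture class* with $n$ parameters (Ayoub et al. 2020) consists of densities $M_\theta(y|x)=\langle\theta,\psi(x,y)\rangle$. Here $\psi$ is known, $\int\|\psi(x,y)\|dy\le1$, and $\theta$ ranges over a subset of the Euclidean ball of radius $B$ in $\mathbb R^n$.

**Theorem 3.** (Lower bound) Let $d\ge20$, $k\ge2$, $m\ge1$, and $t\ge2d$ be integers. Let $\gamma\ge1/2$ and $0<\epsilon\le H/2880$. There is a linear mixture class of $k^m$ MDPs on $d$ states, with $km+1$ parameters and $B=2\sqrt{m+1}$, with the following property. Every algorithm, even one designed for this class and this $t$, satisfies
$$\Pr(\epsilon_t>\epsilon)\ge c\,\min\Big\{1,\ \frac{km^2\,(d+H\sqrt d)\,H^2}{\epsilon^2\,t}\Big\}$$
on some member of the class.

These classes have $\dim=\tilde O(km)$ and $\mathrm{ent}=O(m\ln k)$. Thus, Theorem 2 is tight on them up to logarithms, jointly in all its parameters. Since its proof uses Theorem 1 with $w=\lceil H\rceil$, both terms of $d+w\sqrt d$ are necessary there as well.

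**Corollary 1.** (Minimax exploration time) On every linear mixture class with $n$ parameters whose members have envelope mass at most $d$, Algorithm 2 has
$$\tau(\epsilon,\delta)=\tilde O\Big(\frac{n^2(d+H\sqrt d)H^2}{\epsilon^2\delta}\Big).$$
Conversely, let $n\ge3$, $d\ge20$, $\gamma\ge1/2$, $\epsilon\le H/2880$, and $\delta<c$. Then some such class, with $B\le2\sqrt n$, forces every algorithm to have $\tau(\epsilon,\delta)=\Omega\big(n^2(d+H\sqrt d)H^2/(\epsilon^2\delta)\big)$.

**Remark 2.** (Relation to regret) In linear mixture MDPs, the error averaged over time falls below a small $\epsilon$ after $\tilde O(n^2H^3/\epsilon^2)$ steps, with no dependence on $d$ (Zhou, Gu, and Szepesvári 2021). Up to logarithms, a deadline costs an additional factor of $(\sqrt d+d/H)/\delta$. The worst environment is a cycle when $H\le\sqrt d$, and a slowly traversed path otherwise.

**Remark 3.** (Relation to PAC-RMDP) Corollary 1 of Kawaguchi (2016) compares the agent with an $h$-reachable value, and depends only logarithmically on $1/\delta$. For the value $h^*$ in his analysis, which is also logarithmic in $1/\delta$, that benchmark is within $\epsilon$ of $V^*$. Theorem 3 therefore shows that the corollary cannot hold at every fixed time for all $h$. This observation does not concern his bounds on the number of mistakes.

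## 6 Continuous Domain

We finally consider the continuous model of Kawaguchi (2016). The state space is $\mathbb R^{n_S}$, and
$$s^{(i)}_{t+1}=\theta_{(i)}^\top\Phi_{(i)}(s_t,a_t)+\zeta_t^{(i)},$$
with independent noise $\zeta_t^{(i)}\sim\mathcal N(0,\sigma^2)$. The features and $\sigma$ are known, $\|\Phi_{(i)}\|\le1$, and $\|\theta_{(i)}\|\le B$. Let $n$ be the total number of parameters. Such models have polynomial mistake bounds (Strehl and Littman 2008; Li et al. 2011).

**Theorem 4.** (Exploration time with Gaussian dynamics)

1. Algorithm 2 has $\tau(\epsilon,\delta)=\tilde O\big(n^2(d+H\sqrt d)H^2/(\epsilon^2\delta)\big)$, where $d=(1+B/\sigma)^{n_S}$.
2. Let $n_S\ge2$, $B=1$, $\sigma=1/(8\sqrt{n_S})$, and $\gamma\ge1/2$. There is a problem with two actions, a $1$-Lipschitz reward, and one $2$-Lipschitz feature per coordinate, on which every algorithm has $\tau(1/5,2/5)>2^{n_S-1}$.

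The exploration time is therefore polynomial for each fixed state dimension, but its worst-case growth in that dimension is exponential.

## 7 Conclusion

We have shown that random forgetting converts cumulative bounds on arbitrary state sequences into bounds at every fixed time, provided that the transitions have an envelope of finite mass. The resulting exploration time is minimax optimal, up to logarithms, for linear mixture classes.

Two limitations remain. Our lower bound is a worst-case statement, and the product of eluder dimension and entropy may overestimate the difficulty of a particular class. Algorithm 2 also assumes exact planning. Theorem 1 is independent of both choices, so it can be combined with sharper or more efficient learners.

---

# Appendix A

## A1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For part 1, take the counting measure.

For part 2, we use a barycentric spanner (Awerbuch and Kleinberg 2008). The closure of $\{P(\cdot|s,a)\}$ is a compact set of probability measures in a $d$-dimensional space. Choose $P_1,\ldots,P_d$ in this set to maximize the absolute determinant. By Cramer's rule, every $P(\cdot|s,a)$ is a combination of them with coefficients in $[-1,1]$. Take $\nu=\sum_iP_i$.

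For part 3, the supremum of the one-dimensional densities over all means in $[-B,B]$ has integral $1+2B/(\sigma\sqrt{2\pi})$. Take the product over coordinates. ∎

The last restart at or before step $t$ occurs at step $u$ with probability
$$\frac1u\prod_{j=u+1}^t\Big(1-\frac1j\Big)=\frac1t.\tag{1}$$
This event depends only on the restart coins at steps $u,\ldots,t$, so it is independent of $s_u$.

**Proof of Proposition 2.** Run the original algorithm from $z$. Let $m_z(j)$ be the probability that its error exceeds $\epsilon/2$ at step $j$ and does so on at most $N$ steps in total. Then $\sum_jm_z(j)\le N$.

For $u\ge2$, the law of $s_u$ is at most $\nu$. By (1), the copy running at step $t$ has error above $\epsilon/2$ with probability at most
$$\frac\delta2+\frac1t\sum_{u\le t}\mathbb E\,m_{s_u}(t-u+1)\le\frac\delta2+\frac{(1+d)N}t\le\delta,$$
where we used $d\ge1$. Future restarts change its value by at most $H\sum_{j\ge1}\gamma^j/(t+j)\le H^2/t\le\epsilon/2$. ∎

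## A2. Proofs of Theoretical Results for Algorithm 1

In a life, step $u\ge1$ leads from $X_{u-1}$ to $X_u$ and ends with the deletion specified by $\xi_u$. Let $f_u\in[0,1]$ be the $\nu$-density of the transition distribution used at step $u$. It is determined before that step, and $p_u=\mathbb Ef_u$. We write $\langle f,g\rangle=\int fg\,d\nu$. We will use
$$\prod_{j\ge0}\Pr(\xi\le j)\ge1-\mathbb E\xi\ge\tfrac12.\tag{2}$$

**Proof of Lemma 1.** Let $\Lambda=\ln(2T)$.

*Step 1: Cuts.* Call $u\ge0$ a *cut* if $\xi_{u+j}\le j$ for all $j\ge1$. No later deletion reaches back across a cut. By (2), each $u$ is a cut with probability at least $1/2$, independently of the history through step $u$. By the ergodic theorem, there are almost surely infinitely many cuts $T_0<T_1<\cdots$. Let $Z_i$ consist of the state and the list after step $T_i$, and let $\ell_i=T_{i+1}-T_i$.

We use the regenerative structure of points left uncovered by random intervals (compare Fitzsimmons, Fristedt, and Shepp 1985). On the event that $u$ is a cut, the earlier cuts are determined by $\xi_1,\ldots,\xi_u$. Hence, given $T_i=u$ and the history through step $u$, the future has the law $\mathbb P^0_{Z_i}$. Under $\mathbb P^0_Z$, the process starts from the state and list $Z$, and the variables $\xi_j$ are independent, with $\xi_j$ conditioned to be at most $j$.

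It follows that $(Z_i,T_i)$ is a Markov renewal process. Let $\mathcal Z$ denote $T_0$ together with the entire sequence $(Z_i)$. Given $\mathcal Z$, the lengths $\ell_i$ are independent, with characteristic functions
$$\varphi_i(\theta)=\mathbb E\big[e^{\mathrm i\theta\ell_i}\,\big|\,Z_i,Z_{i+1}\big].$$
The density $g_i=f_{T_i+1}$ is a function of $Z_i$.

*Step 2: Overlap makes the lengths uncertain.* For an integer $1\le b\le2T$, define
$$o_b(Z)=\sum_{v=1}^b\mathbb E^0_Z\langle f_1,f_{1+v}\rangle\in[0,b].$$
We claim that, whenever $1/(2b)\le|\theta|\le1/b$,
$$\mathbb E\big[|\varphi_i(\theta)|\,\big|\,Z_0,\ldots,Z_i\big]\le\exp\Big(-\frac{c\,o_b(Z_i)}{b^2\Lambda^2}\Big).\tag{3}$$

Fix $Z_i=Z$ and work under $\mathbb P^0_Z$. Let $k_v$ be the $\nu$-density of $X_v$ restricted to the following event: the next cut is at $v$, and the list at that cut equals the list in $Z$. Given all the $\xi_j$, the next cut is deterministic, and the state at that time has law at most $\nu$. Thus $k=\sum_vk_v\le1$ almost everywhere.

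If $\xi_v=v$ and $v$ is a cut, then $v$ is the next cut and the original list is restored. These two conditions have joint probability at least $q(v)/2$. They are independent of $X_v$, which depends on the deletions only through $\xi_1,\ldots,\xi_{v-1}$. Therefore,
$$k_v\ge\tfrac12q(v)\,\mathbb E^0_Zf_v .$$

Given that $Z_{i+1}$ consists of the state $y$ and the original list, the length has law $k_v(y)/k(y)$. In this case,
$$1-|\varphi_i(\theta)|^2=\frac1{k(y)^2}\sum_{v,v'}k_v(y)k_{v'}(y)\big(1-\cos\theta(v-v')\big).$$
We integrate against $k\,d\nu$, use $k\le1$, and keep only the terms in which one index is $1$. Since $f_1$ is determined by $Z$, this gives
$$\mathbb E\big[1-|\varphi_i(\theta)|^2\,\big|\,Z_i=Z\big]\ge\frac{q(1)}2\sum_{v=1}^bq(v+1)(1-\cos\theta v)\,\mathbb E^0_Z\langle f_1,f_{1+v}\rangle .$$
In this sum, $1-\cos\theta v\ge v^2/(12b^2)$ and $v^2q(v+1)\ge c/\Lambda^2$. Together with $|\varphi|\le1-(1-|\varphi|^2)/2$, this proves (3).

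*Step 3: Choice of a scale.* Let $K=C_0\Lambda^3\ge1$ for a sufficiently large constant $C_0$. For $0\le i<T$, let $b_i$ be the smallest $b\in\{w,2w,4w,\ldots\}$ such that
$$\sum_{j<i}o_b(Z_j)\le Kb^2.$$
Every $b\ge T$ satisfies this condition, so $b_i\le2T$. There are thus $O(\Lambda)$ possible scales.

Fix $\theta$ with $0<|\theta|\le1/w$, and let $b$ be the scale with $1/(2b)<|\theta|\le1/b$. If $|\theta|>1/b_i$, then $b<b_i\le2T$, and hence $\sum_{j<i}o_b(Z_j)>Kb^2$. For $b\le2T$, inequality (3) shows that
$$\prod_{j<i}|\varphi_j(\theta)|\exp\Big(\frac{c\,o_b(Z_j)}{b^2\Lambda^2}\Big)$$
is a supermartingale in $i$. Consequently,
$$\mathbb E\Big[\mathbf 1\{|\theta|>1/b_i\}\prod_{j<i}|\varphi_j(\theta)|\Big]\le e^{-cK/\Lambda^2}\le\frac1T.\tag{4}$$

*Step 4: Smoothing.* Let
$$F(x)=2\Big(\frac{\sin(x/2w)}{x/2w}\Big)^2.$$
This function is nonnegative, is at least $1$ on $[-w,w]$, and has integral $4\pi w$. Its Fourier transform vanishes outside $[-1/w,1/w]$.

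For each $y$, let $x(y)+1$ be the left endpoint of a maximizing interval in the lemma. The event that $u$ is a cut is independent of $f_{u+1}$, and $T_i\ge i$. Hence,
$$\max_I\sum_{u\in I}p_u(y)\le\sum_{u=0}^{T-1}F(u-x(y))\,\mathbb Ef_{u+1}(y)\le2\,\mathbb E\sum_{i<T}g_i(y)F(T_i-x(y)).\tag{5}$$

Fix a real Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $\chi_b(x)=\chi(x/b)/b$. Fourier inversion and conditional independence give, for every real $x$,
$$\Big|\mathbb E\big[(F-F*\chi_{b_i})(T_i-x)\,\big|\,\mathcal Z\big]\Big|\le2w\int_{1/b_i<|\theta|\le1/w}\ \prod_{j<i}|\varphi_j(\theta)|\,d\theta .$$
The right-hand side does not depend on $x$, and by (4) its expectation is at most $4/T$. Moreover, $g_i$ is determined by $\mathcal Z$ and has $\nu$-integral $1$. Thus, after integrating (5) against $\nu$, we may replace $F$ by $F*\chi_{b_i}$ in the $i$-th term, with total error at most $8$.

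*Step 5: Counting at one scale.* Fix a scale $b$. Let $I_b=\{i<T:b_i=b\}$ and
$$\Pi_b(y)=\sum_{i\in I_b}\sum_{v=1}^bf_{T_i+1}(y)\,f_{T_i+1+v}(y).$$
Membership of $i$ in $I_b$ is determined by $Z_0,\ldots,Z_{i-1}$. By Step 1,
$$\mathbb E\int\Pi_b\,d\nu=\mathbb E\sum_{i\in I_b}o_b(Z_i)\le Kb^2+b\le2Kb^2,\tag{6}$$
where we applied the definition of $b_i$ to the last element of $I_b$.

For a real interval $J$ of length $b$, let $a=\sum_{i\in I_b:\,T_i\in J}g_i(y)$. Since $g_i\le1$, expanding the square gives $a^2\le a+2\Pi_b(y)$. Hence $a\le1+\sqrt{2\Pi_b(y)}$. We cover the line by such intervals and use the rapid decay of $\chi$. For every $x$, this gives
$$\sum_{i\in I_b}g_i(y)\,|\chi_b(T_i-x)|\le\frac Cb\Big(1+\sqrt{2\Pi_b(y)}\Big).$$
Convolution with $F$ multiplies this bound by $4\pi w$. By the Cauchy–Schwarz inequality and (6), the contribution of scale $b$ to the integral of (5) is at most
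$$\frac{Cw}b\big(d+2b\sqrt{dK}\big).$$
The sum of $w/b$ over the scales is at most $2$. Summing over the $O(\Lambda)$ scales therefore gives $C(d+w\sqrt{dK}\,\Lambda)$, as required. ∎

**Lemma 2.** (Cost of a life) If a cost has budget $N(T)$, then its expected total over the first $T$ steps of any life is at most $2N(T)$.

**Proof.** Call step $u$ *permanent* if $\xi_{u+j}\le j$ for all $j\ge0$, so that its record is never deleted. By (2), this event has probability at least $1/2$. It is independent of $c_u$, which depends on the deletions only through $\xi_1,\ldots,\xi_{u-1}$. Therefore,
$$\mathbb E\sum_{u\le T}c_u\le2\,\mathbb E\sum_{u\le T}c_u\mathbf 1\{u\text{ is permanent}\}.$$

Condition on all the $\xi_j$. The permanent steps are then deterministic, and the transitions are still drawn from $P$. At a permanent step, the list consists of exactly the earlier permanent records, because a later deletion of any record in the list would also delete the new one. The permanent steps thus form an interaction as in Definition 3, in which the adversary simulates all other steps. ∎

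**Lemma 3.** (Spreading the cost) Let $c_u\ge0$ be any fixed function of the history of the current life through step $u$. Suppose that its expected total over the first $2t$ steps of a life is at most $N'$, from every initial state. Then, for every interval $I\subseteq[t,2t]$ of $w$ steps,
$$\sum_{u\in I}\mathbb E\,c_u\le C\,N'(d+w\sqrt d)\ln^4(2t)/t .$$

**Proof.** Let $m_z(j)$ be the expected cost of step $j$ in a life started at $z$. By (1),
$$\mathbb E\,c_u=\frac1u\sum_{j\le u}\mathbb E\,m_{s_{u-j+1}}(j).$$
For $u\ge2$, let $\rho_u$ be the $\nu$-density of $s_u$. We sum over $u\in I$ and treat the life started at $s_1$ separately. This gives
$$\sum_{u\in I}\mathbb E\,c_u\le\frac{N'}t\Big(1+\int\max_J\sum_{u\in J}\rho_u\,d\nu\Big),$$
where $J\subseteq[2,2t]$ ranges over intervals of at most $w$ steps.

Let $p_j^z$ be the densities for a life started at $z$. Applying (1) at step $u-1$ gives
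$$\rho_u=\frac1{u-1}\sum_{v<u}\mathbb E\,p^{s_v}_{u-v}\le\sum_{v<u}\frac1v\,\mathbb E\,p^{s_v}_{u-v}.$$
Apply Lemma 1 for each $v$, and use $\sum_{v\le2t}1/v\le1+\ln(2t)$. ∎

Theorem 1 follows from Lemmas 2 and 3.

## A3. Proofs of Theoretical Results for Algorithm 2

**Lemma 4.** (Budget of the learner) Let $m$ be the last checkpoint before a new record $(x,y)$. The cost
$$\omega_m^2(x)+\mathbf 1\{P\notin\mathcal C_m\}+\mathbf 1\{\text{the record creates a checkpoint}\}$$
has budget $N(T)=C\dim(T)\,\mathrm{ent}(2T)\ln^2(2T)$.

**Proof.** Consider an interaction as in Definition 3, and call a round *bad* if $P\notin\mathcal C_m$.

Fix $n\ge1$ and take a family of brackets attaining $\mathrm{ent}(n)$. For each bracket $U$, the product of the factors $U(y_i|x_i)/((1+1/n)P(y_i|x_i))$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/n$,
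$$\sum_{i\le m}\ln\frac{M(y_i|x_i)}{P(y_i|x_i)}\le1+\mathrm{ent}(n)+\ln n\qquad\text{for all }m\le n,\ M\in\mathcal M.$$
The last checkpoint of a list of length $n$ exceeds $n/2$. Hence round $n+1$ is bad with probability at most $1/n$. The expected number of bad rounds is at most $1+\ln T$.

Next take brackets attaining $\mathrm{ent}(T)$. We have $\int\sqrt{UP}\le1+1/(2T)-D_x^2(U,P)$. Therefore,
$$\prod_{i\le m}\sqrt{\frac{U(y_i|x_i)}{P(y_i|x_i)}}\ \exp\Big(D^2_{x_i}(U,P)-\frac1{2T}\Big)$$
is a nonnegative supermartingale. Let $G\ge0$ be the maximum of its logarithm over $U$ and $0\le m\le T$. Ville's inequality gives $\mathbb EG\le\mathrm{ent}(T)+1$.

If $M\in\mathcal C_m$ and $M\le U$, then $\sum_{i\le m}\ln(U/P)\ge-\beta_T$ and $D_x^2(M,U)\le1/(2T)$. The triangle inequality yields
$$\sum_{i\le m}D^2_{x_i}(M,P)\le\Gamma:=2G+\beta_T+2 .$$

In a round $i$ that is not bad, choose $M_i\in\mathcal C_m$ with $\omega_m(x_i)\le3D_{x_i}(M_i,P)$. The squared widths since the checkpoint sum to less than $1$, and $P\in\mathcal C_m$. Thus,
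$$\sum_{j<i}D^2_{x_j}(M_i,P)\le\Gamma+1.$$

Fix $\eta\ge1/T$, and process in order these rounds with $D^2_{x_i}(M_i,P)>\eta$. Place $x_i$ in the first bucket whose current points $x_j$ satisfy $\sum_jD^2_{x_j}(M_i,P)\le\eta$. At most $(\Gamma+1)/\eta+1$ buckets are used, and each receives at most $\dim(T)$ points. Integrating this count over $\eta\in[1/T,1]$ gives
$$\sum_{i\text{ not bad}}D^2_{x_i}(M_i,P)\le1+\dim(T)\big((\Gamma+1)\ln T+1\big).$$

Each bad round contributes at most $1$ to the sum of squared widths. The number of checkpoints created is at most that sum plus $1+\log_2T$. Taking expectations proves the lemma. ∎

Let $\mathcal C^{(u)}$ and $\omega^{(u)}$ be the set and the width used at step $u$ of Algorithm 2. Let $\mathbb E_t$ denote expectation given the history when the action at step $t$ is chosen. Define
$$c_u=\omega^{(u)}(s_u,a_u)^2+\mathbf 1\{P\notin\mathcal C^{(u)}\}+\mathbf 1\{\mathcal C^{(u+1)}\ne\mathcal C^{(u)}\},\qquad Y_t=\mathbb E_t\sum_{j\ge0}\gamma^jc_{t+j}.$$

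**Lemma 5.** (Error and cost) For every $t$, we have $\epsilon_t\le8H\sqrt{Y_t}$.

**Proof.** If $P\notin\mathcal C^{(t)}$, then $Y_t\ge1$ and the claim is immediate. Otherwise, let $v=\tilde V/H\in[0,1]$ be the normalized solution at step $t$. Monotonicity of the Bellman operator gives $v\ge V^*/H$.

Fix a state $s$ and the action $a$ selected by this solution. Write $Pv$, $\mathrm{Var}(v)$, and $\omega$ for the mean, variance, and width at $(s,a)$. Let $0<\lambda\le1/4$. For any model $M$, we have
$$M-P=(\sqrt M-\sqrt P)^2+2\sqrt P(\sqrt M-\sqrt P).$$
Integrating against $v-Pv$ and writing $D=D_{(s,a)}(M,P)$ gives
$$Mv-Pv\le2D^2+2\sqrt{2D^2\,\mathrm{Var}(v)}\le\lambda\mathrm{Var}(v)+4D^2/\lambda .$$
Hence the residual $g=v(s)-(1-\gamma)R(s,a)-\gamma Pv$ satisfies
$$0\le g\le\gamma\lambda\mathrm{Var}(v)+4\omega^2/\lambda.$$

By convexity, $(v(s)-g)^2\le(1-\gamma)+\gamma(Pv)^2$. Therefore,
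$$\gamma\mathrm{Var}(v)\le(1-\gamma)+\gamma P(v^2)-v(s)^2+2g .$$
Combining the last two displays gives
$$g\le2\lambda\big[(1-\gamma)+\gamma P(v^2)-v(s)^2\big]+8\omega^2/\lambda.\tag{7}$$

Let $J\in\{1,2,\ldots,\infty\}$ be the first $j$ with $\mathcal C^{(t+j)}\ne\mathcal C^{(t)}$. Before step $t+J$, the algorithm follows the current solution. Since rewards are nonnegative, telescoping gives
$$\epsilon_t/H\le\mathbb E_t\sum_{j<J}\gamma^jg_{t+j}+\mathbb E_t\gamma^J.$$
The bracket in (7) also telescopes. Its expected discounted sum over $j<J$ is at most $(1-\mathbb E_t\gamma^J)+\mathbb E_t\gamma^J=1$. The third term of the cost accounts for $\mathbb E_t\gamma^J$. Thus,
$$\epsilon_t/H\le2\lambda+8Y_t/\lambda.$$
If $0<Y_t\le1/64$, take $\lambda=2\sqrt{Y_t}$. If $Y_t=0$, let $\lambda\to0$. Otherwise, use $\epsilon_t\le H$. ∎

**Proof of Theorem 2.** If $t<H\ln(2t)$, the claim follows from $\epsilon_t\le H$. Assume otherwise.

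Within a life, the set in use changes only when a checkpoint is created or deleted. Each created checkpoint is deleted at most once. By Lemmas 2 and 4, the cost $c_u$, excluding changes caused by restarts, satisfies the assumption of Lemma 3 with $N'=4N(2t)$.

Divide $[t,2t)$ into consecutive intervals of $\lceil H\rceil$ steps, the last of which may be shorter. On interval $r=0,1,\ldots$, the discount is at most $e^{-r}$. By Lemma 3, these intervals contribute at most
$$C\,N(2t)(d+H\sqrt d)\ln^4(2t)/t$$
to $\mathbb EY_t$. Restarts add at most $H/t$. The steps from $2t$ onward add at most $3H\gamma^t\le3H/(2t)$. Lemma 5 completes the proof. ∎

## A4. Proof of Theorem 3

The MDP consists of a clock followed by a repeated test. The two clocks are the birth chain and the cycle in Norris, Peres, and Zhai (2017), who attribute the cycle to Kozma and Zeitouni. The test combines a multitask bandit (see Cohen, Hazan, and Koren 2017) with the rewarding and unrewarding states familiar from PAC-MDP lower bounds (Lattimore and Hutter 2012).

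*The test.* Let $\Delta=96\epsilon/H\le1/30$. Both the actions $a$ and the unknown parameter $\vartheta$ range over $\{1,\ldots,k\}^m$. Actions matter only at one state $z$. There, the agent moves to a positive branch with probability
$$\frac12+\frac\Delta m\,\#\{i:a_i=\vartheta_i\},$$
and otherwise to a negative branch. The reward is $1$ on the positive branch and $0$ elsewhere.

*Case I: $H>\sqrt d$.* Set $p=1$, $r=d-3$, $b=t-1$, and $\varrho=1-\gamma$. The clock is a path of $r$ states leading to $z$, and the agent starts at its first state. At each step, it advances with probability $r/b$ and otherwise stays. Each branch is a single state, which returns to $z$ with probability $\varrho$ and otherwise stays.

*Case II: $H\le\sqrt d$.* Set $p=\lfloor d/3\rfloor$, $r=1$, $b=\lceil(t-1)/p\rceil$, and $\varrho=1$. The clock is a cycle of $p$ states. At the end of each lap, the agent exits to $z$ with probability $1/b$. The initial position is chosen so that an exit on lap $b$ reaches $z$ at time $t$. Each branch is a deterministic path of $p-1$ states leading back to $z$. Any unused states are absorbing and unreachable.

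The values at the beginnings of the two branches differ by $1/(1-\gamma^2)$ in Case I, and by $(1-\gamma^{p-1})H$ in Case II. Both are at least $H/2$, since $p-1\ge\sqrt d\ge H$ in Case II. An action at $z$ with a fraction $Z$ of wrong coordinates therefore has optimality gap at least $\gamma\Delta HZ/2\ge24\epsilon Z$.

The kernel is linear in the vector consisting of $1$ and the $km$ indicators $\mathbf 1\{\vartheta_i=j\}$. The corresponding features satisfy $\sum_y\|\psi(x,y)\|\le2$. Rescaling gives a linear mixture class with $B=2\sqrt{m+1}$.

*The arrival time.* In both cases, the first arrival at $z$ occurs at time $t-(b-L)p$. Here $L$ is a sum of $r$ independent geometric variables on $\{1,2,\ldots\}$ with parameter $r/b$, and $b\ge2r$.

The distribution $\mathrm{Bin}(b,r/b)$ has mean and mode $r$, and variance at most $r$. By Chebyshev's inequality,
$$\Pr(L=b)=\frac rb\Pr\big(\mathrm{Bin}(b,r/b)=r\big)\ge\frac rb\cdot\frac{3/4}{4\sqrt r+1}\ge\frac{3\sqrt r}{20b}.$$
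For $3b/4\le j<b$,
$$\frac{\Pr(L=j)}{\Pr(L=j+1)}=\frac{j-r+1}{j(1-r/b)}\ge1-\frac{4r(b-j)}{b^2}.$$
Multiplying these ratios shows that $\Pr(L=j)\ge\sqrt r/(10b)$ whenever $0\le b-j\le b/(4\sqrt r)$.

Let $Q=km^2/(432\Delta^2)\ge4$ and $W=\lfloor(Q-1)/\varrho\rfloor\ge Q/(2\varrho)$. Since $b\le2t/p$, the event $\mathcal E=\{b-W<L\le b\}$ satisfies
$$\Pr(\mathcal E)\ge\min\Big\{\frac1{40},\frac{W\sqrt r}{10b}\Big\}\ge c\min\Big\{1,\frac{Q(d+H\sqrt d)}t\Big\}.\tag{8}$$
The last step uses $p\sqrt r/\varrho\ge c(d+H\sqrt d)$, which holds in each case.

*The error.* Draw $\vartheta$ uniformly. The times of the visits to $z$ can be drawn in advance, independently of $\vartheta$, the actions, and the branches taken. Let $n_0$ be the number of visits before time $t$. Let $t+J$ be the first visit at or after $t$, and let $Z$ be the fraction of wrong coordinates at that visit.

Given $\mathcal E$, we have $\mathbb E n_0\le1+\varrho W\le Q$. We also have $\mathbb E\gamma^J\ge\gamma/(1+\gamma)\ge1/3$ in Case I, while $J=0$ in Case II.

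We now use the argument of Auer et al. (2002). Condition on the visit times and on all coordinates of $\vartheta$ except $\vartheta_i$. Compare the model with $\vartheta_i=j$ to a reference model in which coordinate $i$ never matches. The Kullback–Leibler divergence from the reference model is at most $6(\Delta/m)^2$ times the expected number of earlier visits with $a_i=j$ under the reference model. Pinsker's inequality and averaging over $j$ give, for the action at time $t+J$,
$$\Pr(a_i=\vartheta_i)\le\frac1k+\sqrt{\frac{3\Delta^2n_0}{km^2}}.$$
Averaging over $i$ and applying Jensen's inequality yields
$$\mathbb E[\gamma^JZ\mid\mathcal E]\ge\frac16-\frac1{12}=\frac1{12}.$$

Let $Y\in[0,1]$ be the expectation of $\gamma^JZ$ given $\vartheta$ and the history at time $t$. This history determines $\mathcal E$, so $\mathbb E[Y\mid\mathcal E]\ge1/12$. Hence $\Pr(Y>1/24\mid\mathcal E)\ge1/24$.

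The error $\epsilon_t$ is the expected discounted sum of future optimality gaps, so $\epsilon_t\ge24\epsilon Y$. For some $\vartheta$, we therefore have $\Pr(\epsilon_t>\epsilon)\ge\Pr(\mathcal E)/24$. Substituting $Q$ and $\Delta$ into (8) proves the theorem. ∎

## A5. Proofs of Corollary 1 and Theorem 4

We bound both eluder dimensions with one volume argument.

**Lemma 6.** (Volume bound) Let $h_1,\ldots,h_m:\mathbb R^n\to[0,\infty)$ be even measurable functions satisfying
$$h_j(z+z')+h_j(z-z')\le2h_j(z)+2h_j(z')\tag{9}$$
and $h_j(z)\le R_0(\|z\|+\|z\|^2)$. Suppose that, for each $i$, there is $z_i$ with $\|z_i\|\le B_0$, $\sum_{j<i}h_j(z_i)\le12$, and $h_i(z_i)>1$. Then $m\le Cn\ln\big(2n(1+B_0)(1+R_0)\big)$.

**Proof.** Let $\Psi_i(z)=\|z\|^2/B_0^2+\sum_{j<i}h_j(z)$ and $\Omega_i=\int e^{-\Psi_i}$. Let $X$ have density $e^{-\Psi_i}/\Omega_i$. By symmetry and (9), the Kullback–Leibler divergence between the laws of $X$ and $X+z_i$ is
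$$\tfrac12\mathbb E\big[\Psi_i(X+z_i)+\Psi_i(X-z_i)-2\Psi_i(X)\big]\le\Psi_i(z_i)\le13 .$$

Let $G=\{h_i\ge1/4\}$. By (9), $h_i(z_i)\le2h_i(X+z_i)+2h_i(X)$. Thus $X+z_i\notin G$ implies $X\in G$. The Bretagnolle–Huber inequality gives
$$2\Pr(X\in G)\ge\Pr(X\in G)+\Pr(X+z_i\notin G)\ge\tfrac12e^{-13}.$$
It follows that $\Omega_{i+1}/\Omega_i=\mathbb Ee^{-h_i(X)}\le e^{-c}$.

On the other hand, $\Psi_{m+1}(z)\le\frac14+\big(B_0^{-2}+(1+mR_0)^2\big)\|z\|^2$. Comparing Gaussian integrals gives
$$cm\le\tfrac14+n\ln\big(1+B_0(1+mR_0)\big),$$
which implies the claim. ∎

**Proof of Corollary 1.** Take a $1/T$-net of the parameter set. The functions $M_{\bar\theta}+\|\psi\|/T$, with $\bar\theta$ in the net, are brackets. Hence $\mathrm{ent}(T)=O(n\ln(2+BT))$.

For $p>0$, define the Huber function
$$\mathsf h_p(z)=\begin{cases}z^2/(2p),&|z|\le p,\\ |z|-p/2,&|z|>p,\end{cases}$$
and let $\mathsf h_0(z)=|z|$. For $s\ge0$, we have $\mathsf h_p'(z+s)-\mathsf h_p'(z-s)\le2\mathsf h_p'(s)$. Integrating in $s$ gives (9), and the case $p=0$ follows by taking a limit.

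For $z\ge-p$ with $z\ne0$, the quantity $(\sqrt{p+z}-\sqrt p)^2$ lies between $z^2/(2(2p+z))$ and $z^2/(2p+z)$. It therefore lies between $\mathsf h_p(z)/6$ and $2\mathsf h_p(z)$. Fix $M_0=M_{\theta_0}$ and put
$$h_x(z)=\int\mathsf h_{M_0(y|x)}\big(\langle z,\psi(x,y)\rangle\big)dy\le\|z\|.$$
Then
$$\tfrac1{12}h_x(\theta-\theta_0)\le D_x^2(M_\theta,M_0)\le h_x(\theta-\theta_0).$$
Given an eluder sequence with threshold $\eta\ge1/T$, apply Lemma 6 to the functions $h_{x_j}/\eta$, with $R_0=T$ and $B_0=2B$. This gives $\dim(T)=O(n\ln(2n(1+B)T))$. The upper bound now follows from Theorem 2 and Markov's inequality.

For the lower bound, round $d$ down to an integer and apply Theorem 3 with $k=2$, $m=\lfloor(n-1)/2\rfloor$, and
$$t=\Big\lfloor\frac{c\,km^2(d+H\sqrt d)H^2}{2\epsilon^2\delta}\Big\rfloor,$$
where $c$ is the constant of that theorem. Since $\delta<c$ and $H/\epsilon\ge2880$, we have $t\ge2d$. The failure probability at time $t$ is at least $\min(c,2\delta)>\delta$. ∎

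**Proof of Theorem 4.** *Part 1.* Cover each parameter ball at resolution $\eta_0=\sigma/(2n_ST)$. For each choice of centers, take the supremum of the Gaussian densities whose means are within $\eta_0$ of the central mean in every coordinate. Its integral is at most $(1+\eta_0/\sigma)^{n_S}\le1+1/T$. Thus $\mathrm{ent}(T)=\tilde O(n)$.

For Gaussian models,
$$D_x^2(M_\theta,M_{\theta_0})=1-e^{-h_x(\theta-\theta_0)},\qquad h_x(z)=\frac1{8\sigma^2}\sum_i\big(z_{(i)}^\top\Phi_{(i)}(x)\big)^2 .$$
The function $u\mapsto-\ln(1-u)$ is increasing and superadditive on $[0,1)$. Hence an eluder sequence with threshold $\eta$ satisfies
$$\sum_{j<i}h_{x_j}(\theta_i-\theta_0)\le\eta'<h_{x_i}(\theta_i-\theta_0),\qquad\eta'=-\ln(1-\eta)\ge1/T.$$
Lemma 6, applied to $h_{x_j}/\eta'$, gives $\dim(T)=\tilde O(n)$. Proposition 1 and Theorem 2 complete this part.

*Part 2.* Let $m=n_S-1$ and $t=2^m$. Enumerate $\{-1,1\}^m$ as $z_1,\ldots,z_t$, and put $z_{t+1}=z_1$. Let $Q_j$ be the box of sup-norm radius $1/2$ around $z_j$. The actions are $\pm1$.

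When the first $m$ coordinates of the state lie in $Q_j$, set
$$\Phi_{(i)}=z_{j+1}^{(i)}\quad(i\le m),\qquad\Phi_{(n_S)}=a\,\mathbf 1\{j=t\}.$$
Distinct boxes are at distance at least $1$. The features therefore extend to $2$-Lipschitz functions of the first $m$ coordinates with values in $[-1,1]$. For $i\le m$, we choose extensions that do not depend on the action. Let $\theta_{(i)}=1$ for $i\le m$, and let $\theta_{(n_S)}\in\{-1,1\}$ be unknown. The reward is $1/2+s^{(n_S)}$, clipped to $[0,1]$. The initial state is $(z_1,0)$.

Each noise coordinate exceeds $1/2$ in absolute value with probability at most $2e^{-8n_S}$. By a union bound, with probability at least $0.99$, the agent is in $Q_j$ at step $j$ for every $j\le t$. On this event, the history at step $t$ has the same law under both signs of $\theta_{(n_S)}$.

The action at step $t$ affects only the next reward, and the wrong action has optimality gap at least $0.98\gamma\ge0.49$. For every such history, the errors under the two signs therefore sum to at least $0.49$. At least one of them exceeds $1/5$. For one of the signs, it follows that $\Pr(\epsilon_t>1/5)\ge0.495>2/5$. ∎

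## References

Amortila, P.; Foster, D. J.; and Krishnamurthy, A. 2024. Scalable online exploration via coverability. In *ICML*.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Awerbuch, B., and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74(1).

Ayoub, A.; Jia, Z.; Szepesvári, C.; Wang, M.; and Yang, L. F. 2020. Model-based reinforcement learning with value-targeted regression. In *ICML*.

Cohen, A.; Hazan, T.; and Koren, T. 2017. Tight bounds for bandit combinatorial optimization. In *COLT*.

Fitzsimmons, P. J.; Fristedt, B.; and Shepp, L. A. 1985. The set of real numbers left uncovered by random covering intervals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 70.

Kakade, S. M. 2003. *On the Sample Complexity of Reinforcement Learning*. Ph.D. thesis, University College London.

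Kawaguchi, K. 2016. Bounded optimal exploration in MDP. In *AAAI*. arXiv:1604.01350.

Kong, D.; Salakhutdinov, R.; Wang, R.; and Yang, L. F. 2021. Online sub-sampling for reinforcement learning with general function approximation. arXiv preprint.

Lattimore, T., and Hutter, M. 2012. PAC bounds for discounted MDPs. In *ALT*.

Li, L.; Littman, M. L.; Walsh, T. J.; and Strehl, A. L. 2011. Knows what it knows: A framework for self-aware learning. *Machine Learning* 82(3).

Liu, J.; Li, Y.; Wang, R.; and Yang, L. F. 2024. Uniform last-iterate guarantee for bandits and reinforcement learning. In *NeurIPS*.

Liu, Q.; Chung, A.; Szepesvári, C.; and Jin, C. 2022. When is partially observable reinforcement learning not scary? In *COLT*.

Norris, J.; Peres, Y.; and Zhai, A. 2017. Surprise probabilities in Markov chains. *Combinatorics, Probability and Computing* 26(4):603–627.

Peng, Y. 2026. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

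Russo, D., and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*.

Strehl, A. L., and Littman, M. L. 2008. Online linear regression and its application to model-based reinforcement learning. In *NIPS 20*.

Wang, Z.; Zhou, D.; Lui, J. C. S.; and Sun, W. 2025. Model-based RL as a minimalist approach to horizon-free and second-order bounds. In *ICLR*.

Xie, T., and Jiang, N. 2021. Batch value-function approximation with only realizability. In *ICML*.

Zhou, D.; Gu, Q.; and Szepesvári, C. 2021. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. In *COLT*.
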